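# Burstiness-Constrained Control in a Burstiness-Constrained Environment: Stability Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Network calculus describes a system by how it turns bursts at its input into bursts at its output. We study this relation for fully observed controlled systems with finitely many states, inputs and actions, and with rational data. The input is adversarial, may always idle, and obeys $L$ burstiness constraints. The controller must obey $K$ constraints of its own with probability 1. The system is *stable* if, for every burst allowance $\sigma$ of the input, the controller can meet some finite allowance.

We prove that stability is decidable, and PSPACE-complete, with no restriction on $K$ or $L$ and at all rational rates, including critical ones. It is characterized by $K$ rounds of Lagrange multipliers. In contrast, it is undecidable whether the controller can always meet the same allowance as the input, already for $K=L=3$.

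In a stable system, the least allowance that the controller needs is either bounded or lies between two positive powers of $\sigma$. For $K=1$ its order is an integer power, and with several constraints every positive rational power occurs. We also determine the large-allowance limits of the optimal expected discounted reward and of the optimal worst-case average reward.

## 1 Introduction

A stream is bursty when it runs well above its long-term rate over some stretches of time. Cruz [Cru91] limits this behavior with a rate $\rho$ and an allowance $\sigma$:

$$\sum_{t=t_1}^{t_2} d_t\le \rho(t_2-t_1+1)+\sigma\qquad\text{for all } t_1\le t_2. \tag{1.1}$$

Cruz's calculus bounds the allowance at the output of a network element in terms of the allowance at its input. Golan [Gol16] imposed (1.1) on a vector of costs in a Markov decision process (MDP), and treated the resulting problem by adding a deficit variable to the state. That thesis closes by asking for the least feasible allowance and rate. It also asks for a theory of control against an opponent who is known to obey (1.1).

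We take these questions together. The environment and the controller each have several constraints, and we ask whether bounded input bursts can always be turned into bounded output bursts.

For example, consider a server that attends two queues and loses a time slot whenever it switches between them. The arrivals are arbitrary, subject to (1.1). The controller's deficits are the queue lengths, and the question is whether some policy keeps them bounded.

For one pair of allowances, state augmentation gives a finite game. Stability concerns infinitely many such games, and no bound on the relevant input allowance is given. Both players may need memory that grows with the allowances. Comparing average rates does not settle the matter, since backlog can grow sublinearly at critical load. Moreover, closely related games are undecidable (Section 2.2).

We find that stability nevertheless has a finite description. The environment names prices for the $K$ costs, and the controller gives up some of its moves so that the priced cost cannot drift upward. The environment then names new prices to break the remaining ties, and so on. The system is stable exactly when the controller can answer $K$ such rounds (Theorem 5.2). This gives a polynomial-space algorithm, and we prove a matching lower bound (Theorems 5.3 and 5.4).

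Section 2 reviews earlier work, and Section 3 states the problems. Section 4 recasts them as games on graphs. Section 5 determines stability. Section 6 treats the least allowance and the optimal reward. Section 7 gives examples, and Section 8 lists what remains open.

## 2 Scientific Background and Literature Survey

### 2.1 Constraints on One Side

From [Gol16] we use the model and the deficit recursion. Inputs of the form (1.1) are also the basis of adversarial queueing theory [BKR+01]. One sure resource constraint, combined with an expected average reward, is studied in [BKN16].

If the input is unconstrained, our problem is the unknown-initial-credit problem for multi-dimensional energy games, which is coNP-complete [CDHR10]. The method of interleaving strategies comes from that literature [Kop06, BJK10, CDHR10]. Lemma 4.2 is a version of it that keeps track of the interleaved paths.

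Nested separating hyperplanes appear in [KS88, JLS15]. The device of letting the opponent choose and revise a list of hyperplanes is due to [CJLS17]. Our contribution is to make these tools work when the opponent has constraints too, uniformly in its allowance.

We use one quantitative result. It is the bound of Jurdziński, Lazić and Schmitz for bounding games, applied to the version of an energy game in which energy may be discarded.

**Fact 2.1** [JLS15]. *For each $K$ there is a constant $c_K$ with the following property. Consider a two-player game on $N$ vertices, with weights in $\mathbb Z^K$ of maximum norm at most $W\ge1$. If a player can keep the sums of weights over all time intervals uniformly bounded above, then that player can keep them at most $(2NW)^{c_K}$.*

### 2.2 Constraints on Both Sides

The closest work is by Kupferman and Shamash Halevy [KS22], who give both players energy vectors. With given initial energies and unlimited storage, the winner is decidable only when both vectors are one-dimensional.

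Games with Boolean combinations of mean-payoff conditions are undecidable [Vel15]. For finite-memory strategies, the threshold problem for mean-payoff expressions is equivalent to Hilbert's tenth problem over the rationals [Vel14].

Questions of the form "for every bound there is a bound" are decidable for counters that are incremented and reset [CG16]. Those counters cannot be decremented, so they do not express (1.1). To our knowledge, decidability of the problem below was not known.

## 3 Problem Formulation

### 3.1 Model and Notations

A *system* has finite sets of states $S$, inputs $B$ and actions $A(s)$. At time $t$:

- the environment sees the history and chooses an input $b_t$;
- the controller sees the history and $b_t$, and chooses an action $a_t$;
- the next state is drawn from $p(\cdot\mid s_t,b_t,a_t)$.

There is an input cost $c(b)\in\mathbb Q^L$ with rate vector $\rho^{\rm in}$, a controlled cost $d(s,b,a)\in\mathbb Q^K$ with rate vector $\rho$, and a reward $r(s,b,a)$. All data are rational and listed explicitly. We assume that some *idle* input has $c(b)\le\rho^{\rm in}$.

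Write $x=c-\rho^{\rm in}$ and $z=d-\rho$. After clearing denominators, these are integer vectors with entries of absolute value at most $W\ge1$.

For a sequence of vectors $w_t$, let $\beta(w)\ge0$ be the supremum of the sums of one coordinate over an interval of time. Thus (1.1) reads $\beta(z)\le\sigma$. Equivalently, $\beta(w)$ is the supremum of the entries of the *deficit*

$$y_0=0,\qquad y_{t+1}=(y_t+w_t)^+ .$$

If a sequence is partitioned into subsequences, its $\beta$ is at most the sum of theirs.

### 3.2 The Stability Problem

An environment is *$\sigma$-compliant* if $\beta(x)\le\sigma$ on every sample path. A policy is *$(\sigma,n)$-feasible* if $\beta(z)\le n$ with probability 1 against every such environment. The *gain* $\Gamma_s(\sigma)$ is the least $n$ for which such a policy exists from state $s$, or $\infty$ if there is none.

**STABILITY:** Given a system and a state $s$, decide whether $\Gamma_s(\sigma)<\infty$ for every $\sigma\in\mathbb N$.

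When this holds, we call $s$ *stable*.

### 3.3 The Optimization Problems

Fix a stable initial state. Let $J_\gamma(\sigma,n)$ be the largest expected discounted reward, for a rational $\gamma\in(0,1)$, that a $(\sigma,n)$-feasible policy guarantees against all $\sigma$-compliant environments.

Let $J_{\rm av}(\sigma,n)$ be the largest lower-limit average reward that a deterministic $(\sigma,n)$-feasible policy guarantees on all $\sigma$-compliant sample paths. This second criterion takes the worst case over the random transitions as well.

Both quantities are nondecreasing in $n$ and nonincreasing in $\sigma$. For $o\in\{\gamma,{\rm av}\}$ we seek

$$J_o^*=\lim_{\sigma\to\infty}\lim_{n\to\infty}J_o(\sigma,n).$$

## 4 Reformulation as a Game on a Graph

### 4.1 Arenas

An *arena* $G$ is a finite directed multigraph in which every vertex has an outgoing edge and belongs to one of the two players. The owner of the current vertex chooses the next edge. Each edge $e$ has weights $x(e)\in\mathbb Z^L$ and $z(e)\in\mathbb Z^K$, with $x=0$ on the controller's edges. We write $N$ for the number of vertices.

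A controller strategy is $(\sigma,n)$-feasible if every finite path consistent with it that has $\beta(x)\le\sigma$ also has $\beta(z)\le n$. Gain and stability of a vertex are defined as before.

**Lemma 4.1.**

a. *Every system can be converted in polynomial time into an arena with the same gains.*

b. *Every arena can be converted in polynomial time into a system with deterministic transitions and the same gains.*

c. *Every arena has a constant $\sigma_0$ with the following property. If a path consistent with a $(\sigma,n)$-feasible strategy has $\beta(x)\le\sigma-\sigma_0$, then it ends at a stable vertex.*

*Proof.* For (a), use the edges $s\to(s,b)\to(s,b,a)\to s'$, where $p(s'\mid s,b,a)>0$. The first edge carries $x$ and the second carries $z$. Only the vertices $(s,b)$ belong to the controller.

A feasible strategy is a feasible deterministic policy. Conversely, given a feasible policy, select an action of positive probability after each history. Every compliant path consistent with this selection has positive probability against the environment that plays its inputs and then idles. Hence the selection is feasible.

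For (b), the states are the vertices and one absorbing state. The inputs are the environment's edges, with their weights $x$, and an idle letter of weight zero. At an environment vertex, the input must be an edge leaving it. At a controller vertex, the input must be idle, and the action is an edge. Any other input leads to the absorbing state, and $z=0$ from that step on.

For (c), choose $\sigma_0$ so that $\Gamma_v(\sigma_0)=\infty$ at every unstable vertex $v$. After the given path, the continuation of the strategy is $(\sigma_0,n)$-feasible. ■

### 4.2 Interleaving

A *positional* strategy $\tau$ selects one edge at each vertex of its player. Let $G_\tau$ be the graph obtained by deleting that player's other edges. Strongly connected subgraphs are understood to contain an edge.

**Lemma 4.2.** *Call the two players P and Q, in either order. Fix a family of strongly connected subgraphs, called targets, and a finite or infinite path $\pi_H$ inside each target $H$. Suppose that for every positional strategy $\tau$ of Q, some target lies in $G_\tau$ and is reachable there from $v_0$.*

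*Then P has a strategy from $v_0$ under which the play is partitioned into at most $m$ subsequences, called threads, where $m$ depends only on $G$. Each thread is a prefix of a path made of fewer than $N$ edges followed by some $\pi_H$. The strategy continues until a thread completes its $\pi_H$, and forever if none does.*

*Proof.* We first arrange that the hypothesis holds from every vertex. Let $Y$ be the set of vertices from which it fails. For $v\in Y$, choose a witness $\tau_v$. The set $Y_v$ of vertices reachable from $v$ in $G_{\tau_v}$ is contained in $Y$.

Order $Y$, and give each $v'\in Y$ as its index the first $v$ with $v'\in Y_v$. Let $\tau^*$ follow $\tau_v$ at vertices of index $v$. Under $\tau^*$ the play stays in $Y$, and the index never increases. A strongly connected subgraph of $G_{\tau^*}$ inside $Y$ therefore has a constant index, so it is not a target.

No vertex of Q outside $Y$ has an edge into $Y$, since that edge together with $\tau^*$ would put the vertex in $Y$. Extend any positional strategy on the complement of $Y$ by $\tau^*$. From each vertex outside $Y$ a target is then reachable, and both the target and the path to it avoid $Y$. Thus we may delete $Y$.

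Now use induction on the number of Q's edges, proving the claim for all initial vertices. If Q has no choices, P walks to a target $H$ and follows $\pi_H$.

Otherwise, split Q's edges at some vertex $v$ into two nonempty sets, obtaining arenas $G_1$ and $G_2$. Both satisfy the hypothesis from every vertex. Player P maintains a play in $G_1$ started at $v_0$ and a play in $G_2$ started at $v$, each following the strategy given by induction. Initially the first play is active. Whenever the real play is at $v$, both are at $v$, and Q's edge determines which one is active until the next visit.

The threads are those of the two plays. Their number is at most the number of Q's positional strategies. ■

## 5 Stability Determination

### 5.1 The Multiplier Conditions

A *circulation* is a nonnegative real vector $f$, indexed by the edges, with equal inflow and outflow at every vertex. Write $x(f)=\sum_e f_e\,x(e)$, and define $z(f)$ likewise. A *tour* is a circulation with strongly connected support and $x(f)\le0$. By Euler's theorem, the integer tours are the edge counts of closed walks whose $x$-sum is at most zero.

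A *restriction* on a vertex set $V'$ is a set of edges with both ends in $V'$. It must contain every edge leaving an environment vertex of $V'$, and at least one edge leaving each controller vertex of $V'$.

Consider restrictions $U_0\supseteq U_1\supseteq\dots\supseteq U_K$ on a common vertex set containing $v_0$, and vectors $\lambda_1,\dots,\lambda_K\in\mathbb R_+^K$. The $i$-th *multiplier condition* is

$$(M_i):\quad\text{no tour } f \text{ supported in } U_i \text{ has }\ \lambda_1\cdot z(f)=\dots=\lambda_{i-1}\cdot z(f)=0<\lambda_i\cdot z(f).$$

With the variables ranging as just described, our criterion is

$$\exists U_0\ \forall\lambda_1\ \exists U_1\ \cdots\ \forall\lambda_K\ \exists U_K:\quad (M_1)\wedge\dots\wedge(M_K). \tag{5.1}$$

Let $\mathcal R$ be the finite set of primitive integer generators of the extreme rays of the cone of circulations with $x(f)\le0$.

**Lemma 5.1.**

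a. *For given restrictions, the truth of $(M_1)\wedge\dots\wedge(M_K)$ depends only on the signs of $\lambda_i\cdot z(g)$ for $g\in\mathcal R$.*

b. *If this conjunction fails, then some $(M_i)$ is violated by an integer tour.*

*Proof.* We show that the conjunction fails exactly when, for some $i$, there is a set $R\subseteq\mathcal R$ with these properties:

- the union of the supports is strongly connected and lies in $U_i$;
- $\lambda_j\cdot z(g)=0$ for all $g\in R$ and $j<i$;
- $\lambda_i\cdot z(g)>0$ for some $g\in R$.

Given $R$, add its elements, taking the last-mentioned $g$ sufficiently many times. The result is an integer tour violating $(M_i)$.

Conversely, let $i$ be least such that $(M_i)$ fails, and write a violating tour $f$ as a positive combination of a set $R\subseteq\mathcal R$. The first and third properties are immediate.

Suppose the second fails, and take the least $j<i$ for which it does. Since $\lambda_j\cdot z(f)=0$, some $g\in R$ has $\lambda_j\cdot z(g)>0$. Then $f+g$ is a tour in $U_i\subseteq U_j$ violating $(M_j)$. This contradicts the choice of $i$. ■

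**Theorem 5.2.** *A vertex $v_0$ is stable if and only if (5.1) holds.*

*Proof. Sufficiency.* Assume (5.1), and fix a winning way of choosing the sets $U_i$. Fix $\sigma$.

Augment the arena $U_0$ with the input deficit $u\in\{0,\dots,\sigma\}^L$. An edge that would push the deficit above $\sigma$ leads instead to a sink with a loop of weight zero. A closed walk outside the sink returns to its initial deficit, and $u_{t+1}\ge u_t+x_t$. Hence it projects to an integer tour.

Let the targets be the supports of closed walks with $z$-sum at most zero, and let $\pi_H$ repeat such a walk forever. We verify the hypothesis of Lemma 4.2, with the controller as P. This suffices: every thread has bounded $\beta(z)$, so the whole play does too.

Fix a positional strategy $\eta$ of the environment in the augmented arena. Let $H_0$ be a strongly connected component that is reachable from $(v_0,0)$ under $\eta$ and has no outgoing edge. Suppose it contains no target. In particular, it is not the sink.

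We construct strongly connected graphs $H_0\supseteq H_1\supseteq\cdots$ and linearly independent vectors $\lambda_1,\lambda_2,\dots$ such that:

1. at each of its vertices, $H_i$ has exactly the edges allowed by $\eta$ and $U_i$;
2. the $z$-sum of every closed walk in $H_i$ is orthogonal to $\lambda_1,\dots,\lambda_i$.

Suppose $H_{i-1}$ is given. It has no circulation that is at least 1 on every edge and has $z(f)\le0$. Otherwise there would be an integer one, and $H_{i-1}$ would be a target.

By Farkas' lemma, there are $\lambda_i\ge0$ and a function $h$ on the vertices such that

$$\lambda_i\cdot z(e)+h(\operatorname{head}e)-h(\operatorname{tail}e)\ge0$$

on all edges of $H_{i-1}$, with at least one strict inequality. Thus all closed walks in $H_{i-1}$ have $\lambda_i\cdot z\ge0$, and one has $\lambda_i\cdot z>0$. By property 2, $\lambda_i$ is independent of the earlier vectors.

If $i\le K$, let $U_i$ be the reply to $\lambda_i$ in (5.1). Delete from $H_{i-1}$ the edges that do not project into $U_i$. By property 1, each vertex keeps an outgoing edge. Let $H_i$ be a strongly connected component of the remaining graph with no outgoing edge.

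A closed walk in $H_i$ projects to a tour in $U_i$ whose $z$-sum is orthogonal to $\lambda_1,\dots,\lambda_{i-1}$. Condition $(M_i)$ gives $\lambda_i\cdot z\le0$, and so $\lambda_i\cdot z=0$. Both properties therefore persist.

Step $K+1$ produces $K+1$ independent vectors in $\mathbb R^K$, a contradiction. Hence $\Gamma_{v_0}(\sigma)<\infty$.

*Necessity.* Assume (5.1) fails. Fix a refuting rule, which assigns a vector $\lambda_i$ to each sequence $(U_0,\dots,U_{i-1})$. There are finitely many such sequences, so the rule uses a finite set $\Lambda$ of vectors. Call an element $\ell=(\ell_1,\dots,\ell_K)$ of $\Lambda^K$ a *flag*.

Form a new arena that records a current flag. Before every move of $G$, the environment chooses the next flag, along an edge with $x=z=0$. The initial flag is arbitrary.

A positional controller strategy $\tau$ in this arena selects an edge $\tau(v,\ell)$ for each controller vertex $v$ of $G$ and each newly chosen flag $\ell$. Take all these edges and all environment edges, and let $U_0$ be the part reachable from $v_0$.

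For $i=1,\dots,K$, let $\lambda_i$ be the answer of the refuting rule. Let $U_i\subseteq U_0$ consist of the environment edges and the edges $\tau(v,\ell)$ for which $\ell$ begins with $(\lambda_1,\dots,\lambda_i)$. These are nested restrictions on a common vertex set. By Lemma 5.1(b), some $(M_i)$ is violated by a closed walk in $U_i$.

Lift this walk to the new arena. For each edge, choose a flag that begins with $(\lambda_1,\dots,\lambda_i)$ and under which $\tau$ allows that edge. We obtain a closed walk $w_\tau$, consistent with $\tau$ and reachable from the initial vertex.

Apply Lemma 4.2 with the environment as P. The targets are the supports of the walks $w_\tau$, and each designated path repeats one of these walks forever. Their $x$-sums are at most zero. Hence the resulting strategy keeps $\beta(x)\le\sigma^*$ for some constant $\sigma^*$.

We claim that every play of this strategy has $\beta(z)=\infty$. Suppose some play has $\beta(z)\le n$. For $0<\varepsilon<1$, put $\xi(\ell)=\sum_j\varepsilon^j\ell_j$, and assign scores to the edges:

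- a move $e$ made under flag $\ell$ scores $\xi(\ell)\cdot z(e)$;
- a change of flag from $\ell$ to $\ell'$ scores $-n\|\xi(\ell')-\xi(\ell)\|_1$.

The flags along $w_\tau$ agree in their first $i$ entries. Its total score is therefore

$$\varepsilon^i\,\lambda_i\cdot z(w_\tau)+O\big((n+1)\varepsilon^{i+1}\big).$$

Choose $\varepsilon$ so small that this is positive for all of the finitely many $\tau$. Neither the strategy nor $\sigma^*$ depends on this choice. The score of each thread now grows linearly with its length, so the score of the play tends to infinity.

On the other hand, let $\xi_t\ge0$ be the vector in force at move $t$. The controller's deficit satisfies $z_t\le y_{t+1}-y_t$ and $\|y_t\|_\infty\le n$. Summation by parts gives

$$\sum_{t<T}\xi_t\cdot z_t\le n\|\xi_{T-1}\|_1+n\sum_{0<t<T}\|\xi_t-\xi_{t-1}\|_1 .$$

Thus the score is bounded above, a contradiction. The flags serve only as the environment's memory, so $\Gamma_{v_0}(\sigma^*)=\infty$. ■

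### 5.2 Stability Determination Algorithm

By Cramer's rule, each element of $\mathcal R$ has polynomial bit length. A sign pattern in Lemma 5.1(a) is realizable exactly when a system of the form

$$\lambda\ge0,\qquad \lambda\cdot z(g)\ge1,\ \ =0,\ \text{ or }\le-1\quad(g\in\mathcal R)$$

is feasible. A feasible system has a solution of polynomial bit length, whatever the number of inequalities [Sch86, Chapter 10]. So the multipliers in (5.1) may be restricted to a set $\Lambda_0$ consisting of all nonnegative rational vectors up to some polynomial bit length.

**Algorithm 1: Stability Determination.**

1. Convert the system into an arena by Lemma 4.1(a).
2. Evaluate (5.1) by depth-first search over the restrictions and over $\lambda_i\in\Lambda_0$.
3. To test $(M_i)$, enumerate the strongly connected edge sets $H\subseteq U_i$. For each one, use linear programming to look for a circulation with support $H$ such that
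$$f\ge1\text{ on }H,\qquad x(f)\le0,\qquad \lambda_j\cdot z(f)=0\ \ (j<i),\qquad \lambda_i\cdot z(f)\ge1 .$$
The condition holds if no such circulation exists.

**Theorem 5.3.**

a. *STABILITY is in PSPACE.*

b. *For fixed costs and transitions, the rational rate vectors $(\rho^{\rm in},\rho)$ that admit an idle input and make $s$ stable are the rational points of a computable semialgebraic set.*

*Proof.* The search has depth $2K+1$ and stores objects of polynomial size, which gives (a). For (b), the criterion (5.1) is a first-order formula over the reals, with the rates as free variables. Apply Tarski's quantifier elimination. ■

### 5.3 Lower Bounds

The next reduction uses the idea, familiar from games with Muller conditions [HD05], of looking at the outermost variable that changes infinitely often.

**Theorem 5.4.** *STABILITY is PSPACE-hard, even for deterministic transitions.*

*Proof.* Take a formula $\forall P_1\exists Q_1\cdots\forall P_m\exists Q_m\ \varphi$, with $\varphi$ in conjunctive normal form. By Lemma 4.1(b), it suffices to build an arena.

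The vector $x$ has a coordinate $X_l$ for each literal $l$ of a variable $Q_i$. The vector $z$ has a coordinate $Y_l$ for each literal of a variable $P_i$, a coordinate $T_l$ for every literal, and coordinates $D_1,\dots,D_m$. The play repeats the following round.

1. For $i=1,\dots,m$, the environment announces a literal of $P_i$, and then the controller announces a literal of $Q_i$. Announcing $l$ adds $-1$ to $T_l$, and $-1$ to whichever of $X_l$ and $Y_l$ exists.
2. The environment names a clause. The controller names a literal $l$ in it, adding 1 to $T_l$.
3. For each $i$, the environment may *charge* $i$. This adds 1 to $X_{Q_i}$, $X_{\neg Q_i}$ and $D_i$.
4. For each $i$, the controller may *cancel* $i$. This adds 1 to $Y_{P_i}$ and $Y_{\neg P_i}$, and adds $-2m$ to each of $D_i,\dots,D_m$.

The $x$-weight of a controller announcement is placed on a forced environment edge that follows it. The arena does not remember the assignment, and it has polynomial size.

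*Suppose the formula is false.* In each round the environment follows a refuting strategy, so $P_i$ is a function of $Q_1,\dots,Q_{i-1}$. It names a false clause. It charges $i$ whenever $Q_i$ changes from true to false between consecutive rounds. Both literals of $Q_i$ are announced between consecutive charges, so $\beta(x)\le1$.

If every $Q_i$ is eventually constant, then so is the whole assignment. Each later round increases $T_l$ for a literal that is never announced again. Hence $\beta(z)=\infty$.

Otherwise, let $i$ be least such that $Q_i$ changes infinitely often. Then $P_1,\dots,P_i$ are eventually constant. If some $j\le i$ is cancelled infinitely often, then $Y_{P_j}$ or $Y_{\neg P_j}$ is unbounded. If not, $D_i$ is unbounded. So the initial vertex is unstable.

*Suppose the formula is true.* It suffices to consider $\sigma$ that is a positive multiple of $m$. The controller follows a satisfying strategy, so $Q_i$ is a function of $P_1,\dots,P_i$. It names true literals, which keeps the deficit of each $T_l$ at most 1.

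For each literal of each $P_j$, the controller keeps a stock of capacity $\sigma$, initially empty. An announcement of the literal adds one unit, unless the stock is full. The controller cancels $j$ whenever both stocks of $P_j$ are positive, and spends one unit from each. This keeps the deficit of each $Y_l$ at most $\sigma$. At the end of every round, one of the two stocks is empty.

Consider a block of consecutive rounds with exactly $2\sigma$ charges of $i$. By compliance, each literal of $Q_i$ is announced at least $\sigma$ times in the block.

It follows that for some $j\le i$, both literals of $P_j$ are announced at least $\sigma/m$ times. Otherwise $(P_1,\dots,P_i)$, and hence $Q_i$, would take a single value in all but fewer than $\sigma$ rounds.

Take a literal of this $P_j$ whose stock is empty at the end of the block. Either all its announcements in the block were stocked and spent, or its stock was full at some time and then emptied. In both cases, $j$ was cancelled at least $\sigma/m$ times. Thus the sum of $D_i$ over the block is at most $2\sigma-2m\cdot\sigma/m=0$.

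Every interval consists of such blocks, a remainder with fewer than $2\sigma$ charges, and at most two partial rounds. Therefore $\beta(z)\le2\sigma+2$, and the initial vertex is stable. ■

Decidability depends on leaving the controller's allowance unspecified. The following proof adapts the claim-and-challenge simulation of counter machines used for energy games (compare [KS22]).

**Proposition 5.5.** *For $K=L=3$, it is undecidable whether $\Gamma_s(\sigma)\le\sigma$ for all $\sigma$.*

*Proof.* Take a two-counter machine started with zero counters, which decrements only after a positive test. Number the coordinates $0,1,2$. An update of counter $i$ is applied to both $x_i$ and $z_i$, on a forced environment edge.

At a test of counter $i$, the controller claims "zero" or "positive". The environment accepts the claim or challenges it.

- A challenge to "zero" enters a permanent loop that adds 1 to $z_i$ and $x_0$.
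- A challenge to "positive" adds 1 to $z_0$, and then enters a permanent loop that adds 1 to $z_0$ and $x_i$.
- Halting enters a permanent loop that adds 1 to $z_0$ only.

While the claims are true and unchallenged, both deficits in coordinate $i$ equal counter $i$. If the machine does not halt, truthful claims give $\beta(z)\le\beta(x)$ on every path.

If it halts, choose $\sigma\ge1$ bounding its counters. The environment accepts true claims and challenges the first false one. If all claims are true, the halting loop makes $\beta(z)$ infinite. After a false claim, $\sigma$ loop steps give $\beta(x)\le\sigma<\beta(z)$. ■

## 6 Gain and Objective Function Optimization

### 6.1 Growth of the Gain

Asymptotic notation refers to $\sigma\to\infty$, with the system fixed. We begin with one player and a scalar cost $z$. The decomposition follows the method used for running times of vector addition systems [BCK+18, Zul20].

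For a strongly connected graph $H$, let $g_H(\sigma)$ be the supremum of the $z$-sums of its finite paths with $\beta(x)\le\sigma$.

**Lemma 6.1.** *The function $g_H$ is bounded, or is $\Theta(\sigma^k)$ for an integer $1\le k\le L$, or is infinite for all large $\sigma$.*

*Proof.* At every vertex, add $L$ loops with $z=0$ whose $x$-weights are the unit vectors. A path with $\beta(x)\le\sigma$ can be padded with these loops so that its partial $x$-sums stay in $[-W,\sigma]^L$. Conversely, deleting the loops from a path whose partial sums stay in $[-\sigma,\sigma]^L$ gives $\beta(x)\le2\sigma$.

It therefore suffices to treat the function $\hat g_H(\sigma)$ defined by the latter, two-sided constraint. We do so for every strongly connected $H$. Let $\mathcal V(H)$ be the span of the $x$-sums of closed walks. We use induction on its dimension, and show also that $k\le\dim\mathcal V(H)$.

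Call a circulation *balanced* if $x(f)=0$.

*Case 1: no balanced circulation has $z(f)>0$.* By Farkas' lemma, there is $\mu$ such that $z(w)\le\mu\cdot x(w)$ for all closed walks $w$. Hence $\hat g_H=O(\sigma)$. If some closed walk has a positive $z$-sum, then $\mathcal V(H)\ne0$, and repeating the walk gives $\hat g_H=\Theta(\sigma)$. Otherwise $\hat g_H$ is bounded.

*Case 2: some balanced circulation $f$ has $z(f)>0$.* Choose it integral, with support $E_0$ containing the support of every balanced circulation. If $E_0$ is all of $H$, repeating $f$ as a closed walk makes $\hat g_H$ eventually infinite.

Otherwise, Farkas' lemma gives $\mu$ and $h$ such that

$$\mu\cdot x(e)+h(\operatorname{head}e)-h(\operatorname{tail}e)$$

is zero on $E_0$ and positive elsewhere. The set $E_0$ is a disjoint union of strongly connected components $H_i$. Each $\mathcal V(H_i)$ is orthogonal to $\mu$, whereas $\mathcal V(H)$ is not. So the induction hypothesis applies to the $H_i$.

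If some $\hat g_{H_i}$ is eventually infinite, so is $\hat g_H$. Otherwise, let $k'$ be the largest of their exponents. Since $z(f)>0$, some component has a closed walk with a positive $z$-sum, and so $k'\ge1$.

A path obeying the two-sided constraint uses $O(\sigma)$ edges outside $E_0$. These cut it into $O(\sigma)$ paths inside components, each obeying the constraint with $2\sigma$. Therefore $\hat g_H=O(\sigma^{k'+1})$.

For the lower bound, take an optimal path $\pi$ in a component $H_i$ of exponent $k'$. Its $x$-sum has norm $O(\sigma)$ and lies within $O(1)$ of $\mathcal V(H_i)$. Hence there is a signed integer combination $f'$ of cycles in $H_i$, of norm $O(\sigma)$, with $x(f')=-x(\pi)+O(1)$.

For a large integer constant $C$, the circulation $C\sigma f+f'$ is positive on $E_0$ and has a nonnegative $z$-sum. Traverse $\pi$, then traverse this circulation one component at a time, and return to the start. The connecting paths have total length $O(1)$.

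The resulting closed walk has $x$-sum $O(1)$, partial $x$-sums $O(\sigma)$, and $z$-sum $\Omega(\sigma^{k'})$. Repeating it $\sigma$ times gives $\hat g_H(O(\sigma))=\Omega(\sigma^{k'+1})$. ■

**Theorem 6.2.** *Let $s$ be stable.*

a. *Either $\Gamma_s$ is bounded, or $\Gamma_s(\sigma)=\Omega(\sigma^{1/K})$.*

b. *One policy, which does not know $\sigma$, achieves $\beta(z)=O(\sigma^{c_KL})$ against every $\sigma$-compliant environment.*

c. *If $K=1$, then $\Gamma_s$ is bounded or is $\Theta(\sigma^k)$ for an integer $1\le k\le L$.*

*Proof.* We work in the arena.

For (a), suppose $\Gamma_s$ is unbounded. For every $n$, an unconstrained environment wins the finite safety game whose positions are a vertex and a deficit in $\{0,\dots,n\}^K$. It can win within $N(n+1)^K$ moves. Hence $\Gamma_s\big(WN(n+1)^K\big)>n$.

For (b), apply Fact 2.1 to the arena augmented with the input deficit. It gives $\Gamma_v(\sigma)=O(\sigma^{c_KL})$ at every stable vertex $v$.

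Now play in phases $j=0,1,\dots$. In phase $j$, use an optimal strategy for input allowance $2^j+W+\sigma_0$. End the phase when its own input first has $\beta(x)>2^j$. By Lemma 4.1(c), the next phase starts at a stable vertex. Phase $j\ge1$ is reached only if $2^j<2\sigma$. Summing the bounds over the phases proves (b).

For (c), let $k(H)$ be the exponent in Lemma 6.1, with the values $0$ and $\infty$ in the two extreme cases. Put

$$k^*=\min_\tau\max_H k(H).$$

Here $\tau$ ranges over positional controller strategies, and $H$ over strongly connected subgraphs of $G_\tau$ reachable from $s$.

Under a minimizing $\tau$, every interval of a compliant path is itself compliant and meets at most $N$ components. Thus $\Gamma_s=O(\sigma^{k^*})$ when $k^*$ is finite.

Suppose $1\le k^*<\infty$. Take as targets the graphs with $k(H)\ge k^*$. In each, choose a path with $\beta(x)\le\sigma$ and $z$-sum $\Omega(\sigma^{k^*})$. Remove a prefix of least $z$-sum, so that every prefix of the remaining path $\pi_H$ has a nonnegative sum.

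By Lemma 4.2, the environment can play until one thread is complete. Each other thread contributes at least $-NW$. The play therefore has $\beta(x)=O(\sigma)$ and $z$-sum $\Omega(\sigma^{k^*})$, as required.

If $k^*=\infty$, the same construction gives arbitrarily large $z$-sums for one fixed input allowance. This contradicts stability. ■

### 6.2 Objective Function Optimization

Call an action *safe* at $(s,b)$ if all its possible successor states are stable. By Lemma 4.1(c), a stable state has a safe action for every input.

**Theorem 6.3.** *Let the initial state be stable.*

a. *$J_\gamma^*$ is the value of the ordinary discounted stochastic game on the stable states, with unrestricted inputs and only safe actions.*

b. *$J_{\rm av}^*$ is a rational number, computable in polynomial space.*

*Proof.* For (a), let $V$ be the value of that game, and fix a horizon $T$.

If $\sigma\ge\sigma_0+TW$, then by Lemma 4.1(c) a feasible policy uses only safe actions during the first $T$ steps, whatever the inputs. The environment may play optimally in the discounted game for these steps and then idle. So $J_\gamma(\sigma,n)\le V+O(\gamma^T)$.

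Conversely, the controller may play optimally in that game for $T$ steps, and then use a feasible policy from the stable state reached. This is $(\sigma,n)$-feasible for large $n$, and it earns at least $V-O(\gamma^T)$. Let $T\to\infty$.

For (b), given a rational $\theta$, add the controlled cost $\theta-r$ with rate zero. If the extended system is stable, then $J_{\rm av}^*\ge\theta$.

Suppose instead that $J_{\rm av}^*>\theta$. For each $\sigma$, choose $n$ with $J_{\rm av}(\sigma,n)>\theta$. Augment the state with both deficits, and keep only compliant inputs and actions that preserve feasibility. This is a finite mean-payoff game, so the controller has a positional optimal strategy [EM79]. Under that strategy, every reachable cycle has average reward above $\theta$. Hence $\beta(\theta-r)$ is bounded, and the extended system is stable.

Thus $J_{\rm av}^*$ is the threshold at which the verdict of (5.1) changes. The set $\mathcal R$ does not depend on $\theta$. Write $z_\theta$ for the extended cost. By Lemma 5.1(a), the verdict depends only on which sign patterns of $\lambda\cdot z_\theta(g)$, for $g\in\mathcal R$, are realized by vectors $\lambda\ge0$.

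These patterns are determined by the signs of the maximal minors of the matrix whose columns are the vectors $z_\theta(g)$ and the unit vectors [BLS+99, Chapter 3]. Only one row depends on $\theta$, and it does so affinely. Each minor is therefore affine in $\theta$, with coefficients of polynomial bit length.

The threshold is a root of a nonconstant minor, so it is a rational number of polynomial bit length. Binary search with Algorithm 1, followed by continued-fraction rounding, finds it. ■

## 7 Examples

### 7.1 A Server with Switching Delay

Return to the two queues of the Introduction. The state $s\in\{1,2\}$ is the position of the server. The input is $b\in\{0,1\}^2$, with $c(b)=b_1+b_2$ and $\rho^{\rm in}=1$. Serving gives $z=b-\mathbf e_s$, where $\mathbf e_s$ is a unit vector, and switching gives $z=b$.

Every single multiplier $\lambda$ can be answered. The server moves to a queue with the larger price and stays there. Every tour then has

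$$\lambda\cdot z(f)\le\|\lambda\|_\infty\,x(f)\le0 .$$

Nevertheless, the system is unstable even for $\sigma=0$. The environment sends one job per slot to the unattended queue. The total backlog never decreases, and it increases at each switch. If the switching stops, the unattended queue grows forever. Thus one round of multipliers is not enough.

### 7.2 Every Rational Exponent

**Proposition 7.1.** *For all positive integers $k$ and $m$, there is a system with $L=2k$, $K=2m$ and $\Gamma_s(\sigma)=\Theta(\sigma^{k/m})$.*

*Proof.* Let $F_1$ be one vertex with a loop of weight 1. Form $F_{j+1}$ from two copies of $F_j$, negating the weights in the second copy. Join every pair of vertices in different copies, in both directions, by edges whose weight is the unit vector in a new coordinate. The initial vertex is that of the first copy.

Let $t_j(R)$ be the greatest length of a path from the initial vertex whose interval sums all have maximum norm at most $R$. We claim that $t_j(R)=\Theta(R^j)$.

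From any vertex, such a path crosses between the copies at most $R$ times. The upper bound follows by induction. For the lower bound, run a longest path of $F_j$ alternately in the two copies, $R$ times in all. Consecutive runs cancel in the first $j$ coordinates, so $t_{j+1}(2R)\ge R\,t_j(R)$.

Now let the players move alternately, the environment first. The environment walks in $F_k$ and the controller walks in $F_m$. An edge of weight $w$ incurs the cost $(w,-w)$ for its player. Then

$$\Gamma_s(\sigma)=\min\{n:\ t_m(n)\ge t_k(\sigma)\}=\Theta(\sigma^{k/m}).\qquad ■$$

## 8 Summary, Conclusion and Future Work

For finite, fully observed systems with rational data and an idle input, stability against a burstiness-constrained environment is PSPACE-complete. The criterion (5.1) has $K$ rounds and does not mention either allowance. It covers critical rates, describes the rational rates at which the system is stable, and determines two limiting optimal rewards. Stable systems have polynomially bounded gain, although the affine bounds familiar from network calculus can fail.

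Two questions are not settled here.

1. For $K\ge2$, we have not shown that an unbounded finite gain always has an exact order $\Theta(\sigma^\alpha)$. We conjecture that it does, with $\alpha$ rational and computable.
2. Theorem 6.3(b) takes the worst case over random transitions. The corresponding limit for the expected long-run average reward remains to be determined.
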